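# On the price of an unspecified location for the leading eigenvector of a generalized elliptical shape matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider inference on the leading eigenvector of the shape matrix of a generalized elliptical distribution, in fixed dimension $p\ge2$. For a specified location and a single spike of size $\delta_n\gg n^{-1/2}$, Paindaveine and Verdebout showed that Tyler's estimator recovers this eigenvector with an error of order $1/(\sqrt n\delta_n)$. We show that this cannot be extended to an unspecified location. First, identifiability fails: one spherical Cauchy distribution is generalized elliptical with *every* single-spike shape. Second, there is a polynomial loss even for Gaussian data. Let the data be elliptical with a single spike and a density that is smooth near the center (and positive there if $p=2$). We attach to such a law an order of contact $k\ge2$ with the Cauchy law, and assume that it is finite. Among confidence zones that are valid over the generalized elliptical model, the optimal radius is then of order $\min(1,n^{-1/(2k)}/\delta_n)$. We also find the optimal order when $p\geq3$ and validity is required for single-spike shapes only. For Gaussian data and a fixed spike, these two orders are $n^{-1/4}$ and $n^{-3/8}$. The lower bounds are attained by zones that are valid at every sample size and do not depend on $k$.

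## 1 Introduction

Sign-based procedures remain valid well beyond the elliptical model. The natural framework for the shape estimator of Tyler [19] is the *generalized elliptical* model of [4, 5], in which observations are independent copies of

$$X=\mu+R\,V^{1/2}U. \tag{1}$$

Here $\mu$ is a location $p$-vector, $V$ is a positive definite *shape matrix*, defined up to a positive factor, and $U$ is uniform on the unit sphere. The real random variable $R$ is almost surely non-zero, but it may be negative and may depend on $U$. Requiring $R>0$ gives the distributions with *elliptical directions* of [17]. Requiring also that $R$ be independent of $U$ gives the elliptical distributions.

Paindaveine and Verdebout [16] studied the leading eigenvector of Tyler's estimator for the single-spike shapes

$$\Sigma_n=I_p+\delta_n\theta\theta', \tag{2}$$

where $\theta$ is a unit vector and $(\delta_n)$ is a bounded positive sequence (we absorb their constant $\xi$ into $\delta_n$). When $\sqrt n\delta_n\to\infty$, they obtain asymptotic normality and confidence zones with a radius of order $1/(\sqrt n\delta_n)$. When $\sqrt n\delta_n\to0$, the estimator is asymptotically uninformative. The corresponding testing problems are treated in [14, 15]. Two extensions are pointed out in [16]. In the elliptical model, the location may be left unspecified, by the orthogonality of location and shape [7]. When the location is specified, the results hold throughout model (1).

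In this paper, we show that no procedure can combine these two extensions, and we find the optimal rates when both are required. The obstruction is that moving the center by $\mu$ imitates a spike $\mu\mu'$ in the shape. For the Cauchy distribution the imitation is exact. For a spherical distribution that is smooth near its center, it is exact up to an error of order $\|\mu\|^{2k}$, where $k\geq2$ measures the contact with the Cauchy distribution (see Section 2 for the precise assumptions). Spikes of size $n^{-1/(2k)}$ are therefore confounded with changes of location. Our main result gives the resulting optimal radius of confidence zones for $\theta$, up to constants, for every finite $k$ and every bounded sequence $(\delta_n)$.

The earlier results known to us either take $\mu$ as known in (1), as in [5, 16], or estimate it under further assumptions, such as symmetry or $R>0$, that preserve root-$n$ rates [7, 10, 19]. We know of no earlier rate theory for shape in (1) with $\mu$ unknown. Several of our ingredients are classical. The Cauchy family is the angular Gaussian family in projective coordinates [1, 11], and we use its harmonic mean-value property [13]. The condition in Proposition 1(ii) has the algebraic form of Kruppa's equations in two-view geometry [8]. Slow rates caused by vanishing derivatives occur in models with singular information [6, 18] and in finite mixtures [2, 9]. The passage from two close distributions to a lower bound for confidence sets is as in [3, 12].

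Section 2 deals with identifiability and defines the order $k$. Section 3 constructs the confidence zones, states their optimality, and gives two situations in which the rate of [16] is restored. Section 4 works out examples. All proofs are in the appendix.

We use the following notation. The dimension $p\ge2$ is fixed. For $x\ne0$, $[x]$ is the axis spanned by $x$, and laws of axes are identified with even laws on the unit sphere. The *angular Gaussian* law $\Gamma_V$ is the law of $[G]$ for $G\sim\mathcal N(0,V)$. Its density with respect to the uniform law $\Gamma_{I_p}$ is $\gamma_V(u)=(\det V)^{-1/2}(u'V^{-1}u)^{-p/2}$; see [20]. Shapes are compared through

$$\kappa(V,W):=\frac{\lambda_{\max}(W^{-1}V)}{\lambda_{\min}(W^{-1}V)}-1,$$

so that $\kappa(V,W)\le\varepsilon$ if and only if $W\preceq V\preceq(1+\varepsilon)W$ after rescaling $V$. For non-zero $p$-vectors $a,b$, let $B_{a,b}:=\{x:(a'x)(b'x)<0\}$. For laws of axes, put

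$$d(\nu,\tilde\nu):=\sup_{a,b}|\nu(B_{a,b})-\tilde\nu(B_{a,b})|.$$

This quantity is unchanged when one invertible linear map is applied to both laws.

## 2 Identifiability under unspecified location

Let $\mathcal G(\mu,V)$ be the set of laws of the form (1). The law of $X$ belongs to $\mathcal G(\mu,V)$ if and only if $X\neq\mu$ almost surely and $[X-\mu]\sim\Gamma_V$. Indeed, in that case one may take for $U$ the direction of $V^{-1/2}(X-\mu)$ multiplied by an independent random sign. The first result describes exactly which parameter values can be confounded.

**Proposition 1** *(i) The standard spherical Cauchy distribution belongs to $\mathcal G(\mu,I_p+\mu\mu')$ for every $\mu\in\mathbb R^p$.*

*(ii) Let $\mu\ne\tilde\mu$. Then $\mathcal G(\mu,V)$ and $\mathcal G(\tilde\mu,\tilde V)$ intersect if and only if there is $c>0$ such that $a'Va=c\,a'\tilde Va$ for all $a$ orthogonal to $\tilde\mu-\mu$. In that case the intersection contains an elliptical Cauchy distribution.*

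Taking $\mu=\sqrt{\delta_n}\,\theta$ in (i) shows that one distribution realizes all the shapes (2), whatever $\theta$ and $\delta_n$. One might hope that excluding the Cauchy family removes the difficulty. To see why it does not, consider a spherical $p$-vector $Y$ satisfying the following condition, which puts no restriction on its law away from the origin.

**Assumption (A)** *In a neighborhood of the origin, the law of $Y$ has a $C^\infty$ density. If $p=2$, this density is positive at the origin.*

Under (A), the pair $(Y_1,Y_2)$ has, near the origin, a smooth radial density $g$ with $g(0)>0$ (Lemma 3). We rescale $Y$ so that $g(0)=1/(2\pi)$, and compare $g$ with the bivariate Cauchy density $g_0(y):=(2\pi)^{-1}(1+\|y\|^2)^{-3/2}$. Either all derivatives of $g-g_0$ vanish at the origin, or

$$g(y)-g_0(y)=b_k\|y\|^{2k-2}+O(\|y\|^{2k}),\qquad b_k\ne0, \tag{3}$$

for an integer $k\ge2$. We call $k$ the *order* of $Y$, and put $k=\infty$ in the first case. The order determines how far the axes through a wrong center are from being angular Gaussian.

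**Proposition 2** *Let $Y$ satisfy (A) with finite order $k$, and let $\nu_\mu$ be the law of $[Y-\mu]$. There are $c,C,t_0>0$ such that:*

*(i) if $\|\mu\|\le t_0$, then $\nu_\mu$ and $\Gamma_{I_p+\mu\mu'}$ are equivalent, and $|d\Gamma_{I_p+\mu\mu'}/d\nu_\mu-1|\le C\|\mu\|^{2k}$;*

*(ii) for all $\mu$ and $V$, $\;d(\nu_\mu,\Gamma_V)\ge c\min(1,\|\mu\|)^{2k}$.*

Part (ii) is global although (3) is local. Thus the location and shape of a law of finite order are identified within the whole model (1), but only weakly.

## 3 Optimal confidence zones under weak identifiability

Let $X_1,\dots,X_n$ be a random sample and fix $\alpha\in(0,1)$. Sheppard's formula for Gaussian quadrant probabilities reads

$$\Gamma_V(B_{a,b})=\frac1\pi\arccos\frac{a'Vb}{\sqrt{(a'Va)(b'Vb)}}. \tag{4}$$

We compare these probabilities with their empirical versions through

$$D_n(\mu,V):=\sup_{a,b}\Big|\frac1n\sum_{i=1}^n\mathbb 1\{X_i-\mu\in B_{a,b}\}-\Gamma_V(B_{a,b})\Big|.$$

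Under any law in $\mathcal G(\mu,V)$, a linear change of variables expresses $D_n(\mu,V)$ as a fixed function of $n$ independent uniform axes. Its $(1-\alpha)$-quantile $q_n$ therefore depends only on $n$, $p$ and $\alpha$. Consequently,

$$\mathcal C_n:=\{(\mu,V):D_n(\mu,V)\le q_n\}$$

contains $(\mu,V)$ with probability at least $1-\alpha$, under every law in $\mathcal G(\mu,V)$ and for every $n$.

We study the size of confidence sets under the elliptical law $P_n$ of $\Sigma_n^{1/2}Y$, with $\Sigma_n$ as in (2). Taking the true location to be zero, and the scale as in Section 2, only simplifies notation, since both the model and $\mathcal C_n$ are equivariant under translations and rescalings. Put

$$s_n:=n^{-1/(2k)}\ \text{ if $Y$ has finite order }k,\qquad s_n:=1\ \text{ if $Y$ is Cauchy},$$

and

$$T_n(K):=\big\{(\mu,V):\ \|\mu\|^2\le Ks_n,\ \ \kappa(V,\Sigma_n+\mu\mu')\le K/\sqrt n\big\}.$$

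Up to the value of $K$, this is the set of parameter values that the data cannot rule out.

**Proposition 3** *Let $Y$ satisfy (A) with finite order. Fix a unit vector $\theta$, a bounded positive sequence $(\delta_n)$ and $\eta\in(0,1)$. There are $c\in(0,1]$ and $K>0$ such that, for $n$ large enough:*

*(i) for every $(\mu,V)\in T_n(c)$, some $Q\in\mathcal G(\mu,V)$ satisfies $|dQ/dP_n-1|\le\eta/\sqrt n$, so that $Q^{\otimes n}$ and $P_n^{\otimes n}$ are within $\eta$ in total variation;*

*(ii) $P_n^{\otimes n}[\mathcal C_n\subset T_n(K)]\ge1-\eta$.*

*If $Y$ is Cauchy, then (i) still holds, and (ii) holds with the constraint on $\|\mu\|$ removed from $T_n(K)$.*

We turn to the leading eigenvector $\theta(V)$ of $V$, viewed as an axis. Let $\mathcal V_{\rm all}$ be the set of shapes with a simple largest eigenvalue, and $\mathcal V_{\rm spike}$ the set of shapes $I_p+\delta vv'$ with $\delta>0$ and $\|v\|=1$. These sets coincide for $p=2$. A sequence of confidence zones $C_n$ is *honest over* $\mathcal V$ if

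$$\liminf_{n\to\infty}\ \inf_{\mu\in\mathbb R^p,\,V\in\mathcal V}\ \inf_{Q\in\mathcal G(\mu,V)}Q^{\otimes n}[\theta(V)\in C_n]\ge1-\alpha.$$

The radius of a zone is ${\rm rad}(C):=\sup_{v\in C}\sin\angle(v,\theta)$, with ${\rm rad}(\emptyset):=0$. Our main result is the following.

**Theorem 1** *Let $Y$ satisfy (A) with finite order, or be Cauchy. Fix a unit vector $\theta$ and a bounded positive sequence $(\delta_n)$. Consider either*

$$\text{(a)}\quad \mathcal V=\mathcal V_{\rm all},\quad p\ge2,\quad \rho_n:=\min\Big(1,\frac{s_n}{\delta_n}\Big),$$

*or*

$$\text{(b)}\quad \mathcal V=\mathcal V_{\rm spike},\quad p\ge3,\quad \rho_n:=\min\Big(1,\frac{\sqrt{\min(s_n,\delta_n)}}{n^{1/4}\delta_n}\Big).$$

*In both cases:*

*(i) for every $\eta\in(0,1)$, there is $c>0$ such that every sequence $(C_n)$ that is honest over $\mathcal V$ satisfies*

$$\liminf_{n\to\infty}P_n^{\otimes n}[{\rm rad}(C_n)\ge c\rho_n]\ge1-\alpha-\eta;$$

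*(ii) the zone $C_n^*:=\{\theta(V):(\mu,V)\in\mathcal C_n,\ V\in\mathcal V\}$ is honest over $\mathcal V$, with coverage at least $1-\alpha$ for every $n$, and ${\rm rad}(C_n^*)=O_{\rm P}(\rho_n)$ under $P_n^{\otimes n}$.*

In both cases, $\rho_n$ is of larger order than $1/(\sqrt n\delta_n)$ whenever $\sqrt n\delta_n\to\infty$. The rate of [16] is thus lost throughout the regimes in which Tyler's eigenvector is consistent. In case (a), the threshold also moves: honest zones can shrink to a point if and only if $\delta_n/s_n\to\infty$.

The lower bound uses coverage at one law only, whose likelihood ratio with respect to $P_n$ is uniformly $1+O(n^{-1/2})$. The corresponding product laws are contiguous. Hence any zone with radius $o_{\rm P}(\rho_n)$ under $P_n^{\otimes n}$ has a worst-case coverage that tends to zero, however the location is estimated. Moreover, the lower bound uses (3) only through $g(y)-g_0(y)=O(\|y\|^{2k-2})$. It therefore holds with $s_n=n^{-1/4}$ for *every* $Y$ satisfying (A), and with $s_n=n^{-1/(2k)}$ for every $k\ge2$ when the order is infinite.

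For point estimation, the next result shows that the uninformative regime of [16] extends from $\delta_n=o(n^{-1/2})$ to $\delta_n=o(n^{-1/(2k)})$, and that it then affects all estimators.

**Corollary 1** *Let $Y$, with law $P$, satisfy (A) with finite order $k$, and let $\delta_n=o(n^{-1/(2k)})$. There are laws $Q_{n,\theta}\in\mathcal G(\sqrt{\delta_n}\,\theta,\,I_p+\delta_n\theta\theta')$, with $dQ_{n,\theta}/dP=1+o(n^{-1/2})$ uniformly, such that every estimator $\hat\theta_n$ with unit norm satisfies*

$$\limsup_{n\to\infty}\ \inf_{\|\theta\|=1}{\rm E}_{Q_{n,\theta}^{\otimes n}}[(\hat\theta_n'\theta)^2]\le1/p.$$

The value $1/p$ is that of a uniformly random guess. There is no conflict with case (b) of Theorem 1, since the laws $Q_{n,\theta}$ are close to the spherical law $P$ rather than to $P_n$.

We end this section by showing that neither the freedom in the sign of $R$ nor Assumption (A) can be dropped from the lower bounds. Define $\mathcal C_n^+$ like $\mathcal C_n$, but from the statistic

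$$\max\Big\{D_n(\mu,V),\ \sup_{a\neq0}\Big|\frac1n\sum_{i=1}^n\mathbb 1\{a'(X_i-\mu)>0\}-\frac12\Big|\Big\}.$$

This statistic is distribution-free under elliptical directions with parameters $(\mu,V)$, so $\mathcal C_n^+$ has coverage at least $1-\alpha$ in that model.

**Proposition 4** *(i) Under any sequence of laws with elliptical directions and shapes $\Sigma_n$, we have $\sup_{(\mu,V)\in\mathcal C_n^+}\kappa(V,\Sigma_n)=O_{\rm P}(n^{-1/2})$.*

*(ii) Let $Y$ be spherical, and let $(Y_1,Y_2)$ have near the origin a density $g(y)\sim b\|y\|^{2k-2}$, with $b>0$ and a real $k\in(0,1)$. Then $\sup_{(\mu,V)\in\mathcal C_n}\kappa(V,\Sigma_n)=O_{\rm P}(n^{-1/2})$ under $P_n^{\otimes n}$.*

*In both cases, the resulting zone for $\theta$ has radius $O_{\rm P}(1/(\sqrt n\delta_n))$.*

## 4 Illustration

The order is explicit for normal scale mixtures $Y=N/\sqrt S$. Here $N$ is standard normal, and $S>0$ is independent of $N$, has all moments finite, and satisfies ${\rm E}[S]=1$. Then

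$$g(y)=(2\pi)^{-1}{\rm E}\big[S e^{-S\|y\|^2/2}\big],$$

and the Cauchy law corresponds to $S\sim\chi^2_1$. Hence $k$ is the first integer $j$ with ${\rm E}[S^j]\ne1\cdot3\cdots(2j-1)$.

The Gaussian law has ${\rm E}[S^2]=1$, and the Student law with $m$ degrees of freedom has ${\rm E}[S^2]=1+2/m$. All these laws have order two, except for $m=1$. For them, and for $p\geq3$, the radii have the following orders.

| | $\delta_n\le n^{-1/2}$ | $n^{-1/2}\le\delta_n\le n^{-1/4}$ | $\delta_n\ge n^{-1/4}$ |
|---|---|---|---|
| Specified location [16] | $1$ | $n^{-1/2}/\delta_n$ | $n^{-1/2}/\delta_n$ |
| Unspecified location, $\mathcal V_{\rm spike}$ | $1$ | $n^{-1/4}/\sqrt{\delta_n}$ | $n^{-3/8}/\delta_n$ |
| Unspecified location, $\mathcal V_{\rm all}$ | $1$ | $1$ | $n^{-1/4}/\delta_n$ |

Higher orders do not require heavy tails. If $S=3\pm\sqrt6$ with probabilities $(3\mp\sqrt6)/6$, then its first four moments are $1,3,15,81$, against $1,3,15,105$ for $\chi_1^2$. This mixture of two centered normal laws has order four, so its optimal radius in case (a) is of order $n^{-1/8}$ for a fixed spike.

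Finally, every integer $k\ge2$ occurs in every dimension. It suffices to add to the $\chi^2_1$ density a small multiple of the Legendre polynomial of degree $k$ on $[1,2]$, extended by zero. This changes the $k$th moment of $S$ and no earlier one.

## Appendix

Throughout, $Y^\circ:=N/N_0$ is a standard spherical Cauchy vector, where $(N,N_0)$ is standard normal in $\mathbb R^{p+1}$.

**Proof of Proposition 1.** (i) The vector $Y^\circ-\mu$ spans the same axis as $N-\mu N_0\sim\mathcal N(0,I_p+\mu\mu')$.

(ii) Let $e:=\tilde\mu-\mu$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. If the law of $X$ lies in both sets, then the axis of $\Pi(X-\mu)=\Pi(X-\tilde\mu)$ is angular Gaussian on $e^\perp$ with shape $\Pi V\Pi$, and also with shape $\Pi\tilde V\Pi$. Comparing densities shows that these shapes are proportional. (For $p=2$, proportionality is automatic.)

Conversely, assume that $\Pi V\Pi=c\,\Pi\tilde V\Pi$. Construct jointly Gaussian vectors $G\sim\mathcal N(0,V)$ and $\tilde G\sim\mathcal N(0,c\tilde V)$ that satisfy $\Pi G=\Pi\tilde G$ and are conditionally independent given this projection. Then $G-\tilde G=G_0e$ for a scalar $G_0$, and $(G,G_0)$ is a non-degenerate centered Gaussian vector. The law of

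$$X:=\mu+G/G_0=\tilde\mu+\tilde G/G_0$$

lies in both sets. Regressing $G$ on $G_0$ shows that it is elliptical Cauchy. □

The proof of Proposition 2 rests on three lemmas. For $(u_1,u_2)\ne0$, put $\omega(u):=(u_1+iu_2)/(u_1-iu_2)$, which depends on $[u]$ only. For $j\geq1$, let

$$\Delta_j(\nu):=\int\omega^j\,d\nu-\Big(\int\omega\,d\nu\Big)^j.$$

**Lemma 1** *(i) If $d(\Gamma_V,\Gamma_W)\le\varepsilon\le1/(2\pi)$, then $\kappa(V,W)\le4\pi\varepsilon$.*

*(ii) If $\kappa(V,W)\le\varepsilon$, then $(1+\varepsilon)^{-p/2}\le\gamma_V/\gamma_W\le(1+\varepsilon)^{p/2}$.*

*(iii) The map $h\mapsto\sup_{a,b}|\int_{B_{a,b}}h\,d\Gamma_{I_p}|$ is a norm on the continuous even functions on the sphere.*

*(iv) If $\nu\{u_1=0\}=0$, then $|\Delta_j(\nu)|\le4\pi j\,d(\nu,\Gamma_V)$ for all $j$ and $V$.*

**Proof of Lemma 1.** (i) By linear invariance, take $W=I_p$ and $V={\rm diag}(\lambda_1,\dots,\lambda_p)$ with decreasing entries. Put $r:=(\lambda_1-\lambda_p)/(\lambda_1+\lambda_p)$. With $e_1,\dots,e_p$ the canonical basis, formula (4) for $a=e_1+e_p$ and $b=e_1-e_p$ gives $r\le\arcsin r\le\pi\varepsilon\le1/2$. Hence $\kappa(V,W)=2r/(1-r)\le4\pi\varepsilon$.

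(ii) This follows from $W\preceq V\preceq(1+\varepsilon)W$ and the expression of $\gamma_V$.

(iii) Suppose that the supremum vanishes. The image of the signed measure $h\,d\Gamma_{I_p}$ under $u\mapsto(u_2,\dots,u_p)/u_1$ then vanishes on all open halfspaces, whose preimages are sets $B_{a,e_1}$. Its Fourier transform is therefore zero. The map is one-to-one on axes with $u_1\neq0$, so $h=0$.

(iv) Write $w:=u_2/u_1$, so that $\omega=(1+iw)/(1-iw)$. This function of $w$ maps the upper half-plane conformally onto the unit disc. If $w$ is Cauchy with location $m$ and scale $\sigma$, Poisson's formula gives

$${\rm E}[\omega^j]=z^j,\qquad z:=\frac{1+i(m+i\sigma)}{1-i(m+i\sigma)}. \tag{5}$$

Under $\Gamma_V$, the ratio $w$ is Cauchy, so $\Delta_j(\Gamma_V)=0$. Since $\{w<x\}=B_{e_2-xe_1,e_1}$, the distribution functions of $w$ under $\nu$ and $\Gamma_V$ differ by at most $d(\nu,\Gamma_V)$. The total variation of $\omega^j$ on the real line is $2\pi j$, so the two expectations of $\omega^j$ differ by at most $2\pi j\,d(\nu,\Gamma_V)$. We conclude by using $|z^j-\tilde z^j|\le j|z-\tilde z|$ on the closed unit disc. □

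**Lemma 2** *Let $Z$ be uniform on the circle with center $0$ and radius $r>0$ in $\mathbb R^2$.*

*(i) If $\|m\|\le r$, then $[Z-m]$ is uniform.*

*(ii) If $t>r$ and $j\geq1$, then ${\rm E}[\omega(Z-te_1)^j]=F_j(r^2/t^2)$, where*

$$F_j(x):=\sum_{l=0}^j(-1)^l\binom jl\binom{j+l-1}{l}x^l.$$

*Moreover, $F_j(1)=0$.*

**Proof of Lemma 2.** By rotation, take $m=te_1$ with $t\geq 0$. Write $Z=r\zeta$, with $\zeta$ uniform on the complex unit circle. For $t<r$,

$$\omega(Z-te_1)=\zeta\,\frac{r\zeta-t}{r-t\zeta}$$

is analytic in $\zeta$ on the closed unit disc and vanishes at zero. All its positive powers thus have mean zero, which proves (i) for $t<r$. For $t>r$,

$$\omega(Z-te_1)^j=(1-r\zeta/t)^j\,(1-r/(t\zeta))^{-j},$$

and the constant term of this Laurent series is $F_j(r^2/t^2)$. By dominated convergence, the expectation is continuous at $t=r$. This gives $F_j(1)=0$ and the remaining case of (i). □

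**Lemma 3** *Under (A), the pair $(Y_1,Y_2)$ has near the origin a $C^\infty$ density $g$ with $g(0)>0$. For small $\mu$, the law $\nu_\mu$ has a density $h_\mu(u)$ with respect to $\Gamma_{I_p}$ that is $C^\infty$ in $(\mu,u)$.*

**Proof of Lemma 3.** Using a smooth radial cutoff, split the law of $Y$ into two parts. The first has a smooth, radial, compactly supported density $f$. The second is a mixture of uniform laws on spheres with radii $r\ge r_1>0$.

The first part has a smooth bivariate marginal density, which is positive at the origin when $p\geq3$ and $f\neq0$. Its contribution to $h_\mu(u)$ is a constant times $\int_{\mathbb R}f(\mu+su)|s|^{p-1}ds$, which is smooth.

Now consider the sphere of radius $r$. For $p=2$, it has no mass near the origin. For $p\ge3$, its bivariate marginal density is

$$\frac{p-2}{2\pi r^2}\Big(1-\frac{\|y\|^2}{r^2}\Big)^{(p-4)/2},\qquad\|y\|<r.$$

Put $m:=\mu/r$ and $\ell:=(1-\|m\|^2+(m'u)^2)^{1/2}$. The line through $m$ with direction $u$ meets the unit sphere at distances $\ell\pm m'u$ from $m$. At both points, the cosine of its angle with the normal is $\ell$. The axis through $\mu$ therefore has density

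$$\frac{(\ell+m'u)^{p-1}+(\ell-m'u)^{p-1}}{2\ell}.$$

Every derivative of the last two displays is bounded uniformly over $r\ge r_1$ and $\|y\|,\|\mu\|\le r_1/2$. Integrating over $r$ completes the proof. □

**Proof of Proposition 2.** By sphericity, take $\mu=te_1$ with $t>0$. Note that the law of $Y$ gives no mass to affine hyperplanes.

(i) Fix $B=B_{a,b}$ and a plane containing $a$ and $b$. The event $\{Y-\mu\in B\}$ involves only the projection of $Y$ on this plane, which is distributed as $\bar Y:=(Y_1,Y_2)$, and the projection $m$ of $\mu$, which has norm at most $t$. By Lemma 2(i), its conditional probability given any planar radius $r\ge t$ is $\Gamma_{I_p}(B)$. Hence, for small $t$,

$$\nu_\mu(B)-\Gamma_{I_p}(B)=\int_{\|y\|<t}\big(\mathbb 1\{y-m\in B\}-\Gamma_{I_p}(B)\big)g(y)\,dy. \tag{6}$$

Subtract the same identity for $Y^\circ$. By Proposition 1(i) and (3),

$$d(\nu_\mu,\Gamma_{I_p+\mu\mu'})\le\int_{\|y\|<t}|g(y)-g_0(y)|\,dy=O(t^{2k}). \tag{7}$$

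By Lemma 3 and Taylor's formula,

$$h_{te_1}(u)-\gamma_{I_p+t^2e_1e_1'}(u)=\sum_{j=0}^{2k-1}t^jH_j(u)+O(t^{2k})$$

uniformly in $u$, for continuous even functions $H_j$. If $j$ were the first index with $H_j\ne0$, Lemma 1(iii) would make the left side of (7) of exact order $t^j$, a contradiction. So all the $H_j$ vanish. Since $h_{te_1}\to1$ uniformly as $t\to0$, part (i) follows.

(ii) We first treat small $t$. By Lemma 2,

$$M_j(t):=\int\omega^j\,d\nu_{te_1}={\rm E}\big[F_j(\|\bar Y\|^2/t^2)\,\mathbb 1\{\|\bar Y\|<t\}\big]. \tag{8}$$

Let $M_j^\circ(t)$ be the same quantity for $Y^\circ$. Then (3) gives

$$M_j(t)-M_j^\circ(t)=\pi b_kt^{2k}\int_0^1F_j(x)x^{k-1}dx+O(t^{2k+2}).$$

We have $F_1(x)=1-x$ and $F_2(x)=1-4x+3x^2$, so that

$$\int_0^1F_2(x)x^{k-1}dx=\frac{2(1-k)}{k(k+1)(k+2)}. \tag{9}$$

Moreover, $M_2^\circ=(M_1^\circ)^2$ by Proposition 1(i) and (5), and both $M_1$ and $M_1^\circ$ are $O(t^2)$. Therefore

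$$\Delta_2(\nu_{te_1})=(M_2-M_2^\circ)-(M_1-M_1^\circ)(M_1+M_1^\circ)=\frac{2\pi b_k(1-k)}{k(k+1)(k+2)}\,t^{2k}+O(t^{2k+2}).$$

By Lemma 1(iv), this proves (ii) for $t\le t_1$, for some $t_1>0$.

It remains to bound $\inf_Vd(\nu_{te_1},\Gamma_V)$ away from zero for $t\ge t_1$. For $\tau\in[0,1/t_1]$, let $\tilde\nu_\tau$ be the law of the axis of $(1-\tau Y_1,Y_2,\dots,Y_p)$. For $\tau=1/t$, this is an invertible linear image of $\nu_{te_1}$, so Lemma 1(iv) gives

$$\inf_Vd(\nu_{te_1},\Gamma_V)\ge\sup_{j\geq1}\frac{|\Delta_j(\tilde\nu_\tau)|}{4\pi j}.$$

Each $\Delta_j(\tilde\nu_\tau)$ is continuous in $\tau$ by dominated convergence. The right side is thus lower semicontinuous on the compact interval $[0,1/t_1]$, and it suffices to show that it never vanishes there.

Suppose that it vanishes at $\tau$. The variable $w=Y_2/(1-\tau Y_1)$ has no atoms, so its transform $\omega$ has moments $z^j$ for some $|z|<1$. These moments determine the law of $\omega$, and (5) shows that $w$ is Cauchy.

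If $\tau=0$, then $Y_2$ is Cauchy and symmetric. A spherical law is determined by one marginal, so $Y$ is spherical Cauchy. This contradicts $k<\infty$.

If $\tau=1/t>0$, then $Y_2/(Y_1-t)=-\tau w$ is Cauchy, so $M_j(t)=M_1(t)^j$ for all $j$. Now $M_1(t)={\rm E}[(1-\|\bar Y\|^2/t^2)_+]$ lies in $(0,1)$. By continuity, there is $\sigma>0$ such that $\sigma Y^\circ$ has the same value of $M_1(t)$. The axis of $\sigma Y^\circ-te_1$ is angular Gaussian, so $\sigma Y^\circ$ and $Y$ then have the same $M_j(t)$ for all $j$. Since $F_j$ has degree exactly $j$ and $F_j(1)=0$, the $F_j$ span all polynomial multiples of $1-x$. By (8) and the Weierstrass theorem, the laws of $\|\bar Y\|$ and $\sigma\|\bar Y^\circ\|$ agree on $[0,t)$. Thus $g(y)=\sigma^{-2}g_0(y/\sigma)$ near the origin. The normalization of $g(0)$ forces $\sigma=1$, which again contradicts $k<\infty$. □

Open halfspaces and translates of the sets $B_{a,b}$ together form a Vapnik–Chervonenkis class $\mathcal B$. Hence there is a constant $C_p$ such that, for every law $P$, the empirical measure $\hat P$ of a sample of size $n$ satisfies

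$${\rm E}\sup_{B\in\mathcal B}|\hat P(B)-P(B)|\le C_p/\sqrt n; \tag{10}$$

see Theorems 2.6.4 and 2.14.1 in [21]. By Markov's inequality, $q_n\le C_p/(\alpha\sqrt n)$, and the same bound holds for the quantile defining $\mathcal C_n^+$.

**Proof of Proposition 3.** Let $P_n^\mu$ be the law of $[X-\mu]$ under $P_n$, and put $m:=\Sigma_n^{-1/2}\mu$. Then $\|m\|^2\le\|\mu\|^2\le(1+\delta_n)\|m\|^2$. The map $\Sigma_n^{1/2}$ sends $\nu_m$ to $P_n^\mu$ and $\Gamma_{I_p+mm'}$ to $\Gamma_{\Sigma_n+\mu\mu'}$, and it preserves $d$ and likelihood ratios. Proposition 2 thus gives, with constants that do not depend on $n$,

$$\Big|\frac{d\Gamma_{\Sigma_n+\mu\mu'}}{dP_n^\mu}-1\Big|\le C\|\mu\|^{2k}\qquad\text{for }\|\mu\|\le t_0, \tag{11}$$

$$d(P_n^\mu,\Gamma_V)\ge C^{-1}\min(1,\|\mu\|)^{2k}\qquad\text{for all }\mu,V. \tag{12}$$

(i) Let $(\mu,V)\in T_n(c)$, with $c\le\min(1,t_0^2)$. Then $\|\mu\|^{2k}\le c/\sqrt n$. By (11) and Lemma 1(ii), the ratio $L:=d\Gamma_V/dP_n^\mu$ satisfies $|L-1|\le C'c/\sqrt n$. Choose $c$ so that $C'c\le\eta$, and define

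$$Q(dx):=L([x-\mu])\,P_n(dx). \tag{13}$$

This is a probability law under which $[X-\mu]\sim\Gamma_V$, so $Q\in\mathcal G(\mu,V)$. The chi-square divergence of $Q^{\otimes n}$ from $P_n^{\otimes n}$ is at most $(1+\eta^2/n)^n-1\le e^{\eta^2}-1$. Their total variation distance is therefore at most $\frac12(e^{\eta^2}-1)^{1/2}\le\eta$.

(ii) By (10), with probability at least $1-\eta$, every $(\mu,V)\in\mathcal C_n$ satisfies $d(P_n^\mu,\Gamma_V)\le K_1/\sqrt n$, where $K_1:=C_p(\alpha^{-1}+\eta^{-1})$. For large $n$, (12) then gives $\|\mu\|^{2k}\le CK_1/\sqrt n$. By (11) and the triangle inequality,

$$d(\Gamma_V,\Gamma_{\Sigma_n+\mu\mu'})\le(1+C^2)K_1/\sqrt n,$$

and Lemma 1(i) concludes.

If $Y$ is Cauchy, then $P_n^\mu=\Gamma_{\Sigma_n+\mu\mu'}$ for every $\mu$. Both arguments apply with this identity in place of (11), omitting the step that uses (12). □

**Proof of Theorem 1.** Write $\varepsilon:=n^{-1/2}$, $s:=s_n$, $\delta:=\delta_n$ and $r:=\min(s,\delta)$. Note that $s\ge\varepsilon$.

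(i) Take $c$ from Proposition 3 and a unit vector $\theta_\perp$ orthogonal to $\theta$. For $\beta\in(0,\pi/4]$, put

$$\mu:=\sqrt{cr}\,(\cos\beta\;\theta+\sin\beta\;\theta_\perp),\qquad W:=\Sigma_n+\mu\mu'.$$

On the plane spanned by $\theta$ and $\theta_\perp$, the matrix $W$ has eigenvalues $1+\ell_1>1+\ell_2\geq1$, with unit eigenvectors $w_1,w_2$. Its other eigenvalues equal one. The Rayleigh quotient at $\theta_\perp$ gives $\ell_2\le cr\beta^2$. The angle $\psi$ between the axes of $w_1$ and $\theta$ lies in $(0,\pi/8]$ and satisfies

$$2\sqrt2\,\sin\psi\ \ge\ \tan2\psi=\frac{cr\sin2\beta}{\delta+cr\cos2\beta}\ \ge\ \frac{2c}{\pi}\,\frac{r\beta}{\delta}. \tag{14}$$

In case (a), take $\beta:=\pi/4$ and $V:=W$. Then $r\beta/\delta=\pi\rho_n/4$.

In case (b), take $\beta:=\min(\pi/4,\sqrt{\varepsilon/r})$ and $V:=I_p+\ell_1w_1w_1'$. Then $\kappa(V,W)=\ell_2\le c\varepsilon$. If $r\ge\varepsilon$, then $r\beta/\delta\ge(\pi/4)\sqrt{\varepsilon r}/\delta$. If $r<\varepsilon$, then $r=\delta$ and $\beta=\pi/4$. Either way, $r\beta/\delta\ge\pi\rho_n/4$.

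In both cases, $V\in\mathcal V$, $(\mu,V)\in T_n(c)$ and, by (14), $\sin\angle(\theta(V),\theta)\ge c\rho_n/6$. With $Q$ as in Proposition 3(i), honesty yields

$$P_n^{\otimes n}[{\rm rad}(C_n)\ge c\rho_n/6]\ge P_n^{\otimes n}[\theta(V)\in C_n]\ge Q^{\otimes n}[\theta(V)\in C_n]-\eta\ge1-\alpha-\eta-o(1).$$

(ii) The coverage of $C_n^*$ follows from that of $\mathcal C_n$. For the radius, work on the event in Proposition 3(ii), and let $C$ denote constants that may depend on $K$ and $\sup_n\delta_n$. Take $(\mu,V)\in\mathcal C_n$ with $V\in\mathcal V$, put $W:=\Sigma_n+\mu\mu'$, and rescale $V$ so that $W\preceq V\preceq(1+K\varepsilon)W$. Let $v$ be a leading unit eigenvector of $V$ and $\Pi:=I_p-vv'$. We must bound $\|\Pi\theta\|=\sin\angle(v,\theta)$, which is at most one.

Consider case (a). If $Y$ is Cauchy, then $\rho_n$ is bounded away from zero and there is nothing to prove. Otherwise, $\|V-\Sigma_n\|\le Cs$ in operator norm. The Davis–Kahan inequality, in the form given in [22], yields

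$$\|\Pi\theta\|\le2\|V-\Sigma_n\|/\delta\le 2Cs/\delta.$$

Consider case (b). Since $p\ge3$, we have $\lambda_{\min}(W)=1$, hence $\lambda_{\min}(V)\le1+K\varepsilon$. Since $V$ has a single spike, every unit vector $x$ orthogonal to $v$ satisfies

$$1+\delta(\theta'x)^2+(\mu'x)^2=x'Wx\le x'Vx=\lambda_{\min}(V)\le1+K\varepsilon.$$

It follows that

$$\delta\|\Pi\theta\|^2\le K\varepsilon\qquad\text{and}\qquad\|\Pi\mu\|^2\le K\varepsilon. \tag{15}$$

The first inequality gives $\|\Pi\theta\|\le C\rho_n$ when $\delta\le s$. It also does so when $Y$ is Cauchy, because $(\delta_n)$ is bounded.

Finally, let $k<\infty$ and $\delta>s$. Since $\Pi Vv=0$,

$$\|\delta(\theta'v)\Pi\theta+(\mu'v)\Pi\mu\|=\|\Pi(W-V)v\|\le C\varepsilon.$$

Together with $\|\mu\|^2\le Ks$ and (15), this gives

$$\delta\,|\theta'v|\,\|\Pi\theta\|\le C\varepsilon+K\sqrt{s\varepsilon}\le(C+K)\sqrt{s\varepsilon}.$$

By (15), $\|\Pi\theta\|^2\le K\varepsilon/s\to0$, so $|\theta'v|\ge1/2$ for large $n$. Hence $\|\Pi\theta\|\le2(C+K)\sqrt{s\varepsilon}/\delta$, as required. □

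**Proof of Corollary 1.** Define $Q_{n,\theta}$ by (13), with $P$ in place of $P_n$, $\mu=\sqrt{\delta_n}\,\theta$ and $V=I_p+\mu\mu'$. By Proposition 2(i), $|dQ_{n,\theta}/dP-1|\le C\delta_n^k=o(n^{-1/2})$. The total variation distance between $Q_{n,\theta}^{\otimes n}$ and $P^{\otimes n}$ thus tends to zero uniformly in $\theta$. Under $P^{\otimes n}$, the average of ${\rm E}[(\hat\theta_n'\theta)^2]$ over a uniformly distributed $\theta$ is $1/p$. □

**Proof of Proposition 4.** (i) Let $P$ be the sampling law and $\mu_0$ its location. With $K_1$ as above and with probability at least $1-\eta$, every $(\mu,V)\in\mathcal C_n^+$ satisfies, for all non-zero $a,b$,

$$|P(\mu+B_{a,b})-\Gamma_V(B_{a,b})|\le K_1/\sqrt n,\qquad|P\{x:a'(x-\mu)>0\}-\tfrac12|\le K_1/\sqrt n.$$

The halfspaces $\{a'(x-\mu)>0\}$ and $\{a'(x-\mu_0)>0\}$ are nested, and the second has probability $1/2$. Their symmetric difference thus has probability at most $K_1/\sqrt n$. Applying this to $\pm a$ and $\pm b$ gives $|P(\mu+B_{a,b})-P(\mu_0+B_{a,b})|\le4K_1/\sqrt n$. Hence $d(\Gamma_V,\Gamma_{\Sigma_n})\le5K_1/\sqrt n$, and Lemma 1(i) applies.

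(ii) Identities (6), (8) and (9) remain valid. With $t=\|\mu\|\to0$, they give $d(\nu_\mu,\Gamma_{I_p})=O(t^{2k})$, $M_1(t)^2=O(t^{4k})$, and

$$\Delta_2(\nu_{te_1})\sim\frac{2\pi b(1-k)}{k(k+1)(k+2)}\,t^{2k}.$$

The compactness argument for $t\ge t_1$ in the proof of Proposition 2(ii) also applies, because the unbounded density $g$ cannot agree with a Cauchy density near the origin. Hence $d(\nu_\mu,\Gamma_{I_p})\le C\inf_Vd(\nu_\mu,\Gamma_V)$ for all $\mu$. After applying $\Sigma_n^{1/2}$, the triangle inequality gives $d(\Gamma_V,\Gamma_{\Sigma_n})\le(1+C)\,d(P_n^\mu,\Gamma_V)$ for all $(\mu,V)$. We conclude by (10) and Lemma 1(i).

In both cases, the statement on the radius follows from the Davis–Kahan inequality. □
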